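# Stability of a multicriteria combinatorial median location problem under displacements of the points

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a multicriteria median problem on distinct points, in which the criteria share the distances and differ in their fixed nonnegative demands. We perturb either the metric or the positions of the points. For every finite metric, necessary and sufficient conditions are found for a Pareto or lexicographic optimum to survive all small perturbations of the metric. In a strictly convex normed space of dimension at least two, the same conditions characterize survival under all small displacements. Among normed planes, only the strictly convex ones have this property. For one criterion and two feasible solutions known to have equal cost, stability under displacements is decidable in polynomial time in the Euclidean plane, and is strongly coNP-complete in the rectilinear plane.

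**Keywords:** median problem, Pareto optimum, lexicographic optimum, solution stability, displacement of points, strictly convex norm, rectilinear distance.

## 1. Introduction

The data of a location problem are rarely exact, so one wants to know whether a chosen optimum remains optimal when they change slightly. With finitely many feasible solutions, the answer depends on how a perturbation can break ties.

Emelichev, Karelkina and Nikulin [1] settled this question for the multicriteria median problem with independently perturbed cost entries (see also [2], and [3, 4] for center and minimin problems). In their model, a Pareto optimum is stable exactly when, for each client and criterion, its cheapest facilities include those of every solution with the same cost vector.

Costs, however, are often weighted distances, and what is measured is the position of each point. In the plane, $n$ points have $2n$ coordinates, and these determine the whole matrix. Almost no perturbation of the matrix comes from moving the points, so the condition of [1] remains sufficient but need not be necessary. We ask: **which optima are stable when the points themselves are displaced?**

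Several related questions have been studied. Labbé, Thisse and Wendell [5] perturb the demands in single-facility problems. Monma and Suri [6] move the points of a minimum spanning tree. Perturbation resilience [7, 8] is the assumption that an optimal clustering survives multiplicative changes of the distances, and is used to design algorithms. For the continuous multi-source Weber problem with moving data points, Hai, Long, Nam and Yen [9] show that a global optimum can disappear, and give sufficient conditions for a local optimum to persist. We know of no earlier necessary and sufficient condition for the question above, even with one criterion.

Theorems 1 and 2 give such conditions in every strictly convex normed space of dimension at least two. With one criterion they read as follows: *an optimum $t^0$ is stable if and only if, in every optimal solution and under every assignment to its nearest facilities, each facility outside $t^0$ receives exactly half of its demand from points of $t^0$.* The same conditions describe stability under arbitrary small perturbations of the metric. Thus $2n$ Euclidean coordinates can destroy every optimum that the $\binom n2$ distances can destroy. The threshold one half is familiar from the majority theorem of Witzgall [10], whose triangle inequality argument underlies our proof of sufficiency. The main work is necessity.

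Theorem 3 shows that in the plane strict convexity cannot be dropped. Theorem 4 shows that for rectilinear distance, testing stability is strongly coNP-complete with just one criterion and two feasible solutions. Hardness of testing local minimality is known for general piecewise affine functions [11]. Here the function is restricted to be the difference between the costs of two placements in the plane.

## 2. Basic definitions and notations

Let $N_n=\{1,\dots,n\}$ be a set of points with a metric $\rho$. Point $j$ has a demand vector $w_j=(w_{j1},\dots,w_{js})\ge0$. Vector inequalities are componentwise. Let $T$ be a nonempty family of nonempty subsets of $N_n$. A point may be both a client and a site, and a pure site has $w_j=0$. Put

$$\rho(j,t)=\min_{i\in t}\rho(i,j),\qquad f(t,\rho)=\sum_{j\in N_n}\rho(j,t)\,w_j\in\mathbf R^s .$$

All components $f_k$ are to be minimized over $t\in T$. This is the problem of [1] with costs $a_{ijk}=w_{jk}\rho(i,j)$.

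A solution $t$ *dominates* $t'$ if $f(t,\rho)\le f(t',\rho)$ and $f(t,\rho)\ne f(t',\rho)$. The undominated solutions form the Pareto set $P^s(\rho)$. The lexicographic set is $L^s(\rho)=L^s_s(\rho)$, where

$$L^s_0(\rho)=T,\qquad L^s_k(\rho)=\operatorname{Argmin}\{f_k(t,\rho):t\in L^s_{k-1}(\rho)\}.$$

We also write

$$Q^s(t^0,\rho)=\{t\in T:f(t,\rho)=f(t^0,\rho)\},\qquad N_j(t,\rho)=\{i\in t:\rho(i,j)=\rho(j,t)\}.$$

An *assignment* for $t$ is a map $\sigma:N_n\to t$ with $\sigma(j)\in N_j(t,\rho)$ for all $j$. In particular, $\sigma(a)=a$ for $a\in t$. The set of assignments is denoted by $\Sigma(t,\rho)$, and $\sigma^{-1}(a)$ is the *cluster* of $a$.

A *configuration* is a tuple $x=(x_1,\dots,x_n)$ of distinct points of a normed space $\mathbf R^d$. It defines the metric $\rho_x(i,j)=\|x_i-x_j\|$. The norm is *strictly convex* if $\|p-q\|=\|p-z\|+\|z-q\|$ holds only for $z$ on the segment $[p,q]$. Equivalently, its unit sphere contains no segment. The $\ell_p$ norms with $1<p<\infty$ are examples.

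The next definitions apply to either optimality principle, the same principle being used before and after the perturbation.

**Definition 1.** An optimum for $\rho$ is *metrically stable* if, for some $\varepsilon>0$, it is optimal for every metric $\rho'$ with $\max_{i,j}|\rho'(i,j)-\rho(i,j)|<\varepsilon$.

**Definition 2.** An optimum for $\rho_x$ is *positionally stable* if, for some $\varepsilon>0$, it is optimal for $\rho_y$ whenever $y$ is a configuration with $\max_j\|y_j-x_j\|<\varepsilon$.

Metric stability implies positional stability for every norm.

## 3. Properties

Fix $\rho$ and $t^0,t\in T$. Put $e_j=1$ for $j\in t^0$ and $e_j=-1$ otherwise. For $\sigma\in\Sigma(t,\rho)$ and $a\in t\setminus t^0$, define the *balance vector*

$$v_a(\sigma)=\sum_{j\in\sigma^{-1}(a)}e_jw_j .$$

Its component $v_{ak}(\sigma)$ vanishes exactly when the points of $t^0$ carry half of the $k$th demand of the cluster. With $\sigma$ fixed, we use the abbreviations

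$$r_a=\rho(a,t^0),\qquad g_j(\rho')=\rho'(j,\sigma(j))-\rho'(j,t^0),\qquad G(\rho')=f(t,\rho')-f(t^0,\rho').$$

**Property 1.** *For every metric $\rho'$ and every $j$, we have $g_j(\rho')\ge e_j\,\rho'(\sigma(j),t^0)$.*

For $j\in t^0$ this is the definition of the distance to a set. For $j\notin t^0$ it is the triangle inequality. The next property is immediate.

**Property 2.** *For every metric $\rho'$, we have $G(\rho')\le\sum_jg_j(\rho')w_j$, with equality if $\sigma\in\Sigma(t,\rho')$.*

If $\rho'$ is close to $\rho$, then $\Sigma(t,\rho')\subseteq\Sigma(t,\rho)$. Applying Properties 1 and 2 to any $\sigma\in\Sigma(t,\rho')$ gives the following bound.

**Property 3.** *For every metric $\rho'$ close enough to $\rho$, there is $\sigma\in\Sigma(t,\rho)$ such that*

$$G(\rho')\ge\sum_{a\in t\setminus t^0}\rho'(a,t^0)\,v_a(\sigma).$$

The remaining two properties construct perturbations.

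**Property 4.** *Let $\sigma\in\Sigma(t,\rho)$, and let $u_a$, $a\in t$, be real numbers with $u_a=0$ for $a\in t\cap t^0$. Arbitrarily close to $\rho$ there is a metric $\rho'$ such that, for some $\tau>0$,*

$$g_j(\rho')\le g_j(\rho)+\tau e_ju_{\sigma(j)},\qquad j\in N_n, \tag{1}$$

*and consequently*

$$G(\rho')\le G(\rho)+\tau\sum_{a\in t\setminus t^0}u_av_a(\sigma). \tag{2}$$

**Proof.** Inequality (2) follows from (1) by Property 2. Since $r_a>0$ for $a\notin t^0$, we may multiply $u$ by a positive number so that $r_a+u_a\ge0$ for all $a\in t$. Choose real numbers $c_a$, $a\in t$, whose pairwise distances exceed $2\max_a(r_a+u_a)$. For $j$ in the cluster of $a$, put $z_j=c_a+r_a+u_a$ if $j\in t^0$, and $z_j=c_a$ otherwise.

The pseudometric $\rho^*(i,j)=|z_i-z_j|$ satisfies $g_j(\rho^*)\le e_j(r_a+u_a)$, where $a=\sigma(j)$. For $0<\tau<1$, the function $\rho'=(1-\tau)\rho+\tau\rho^*$ is a metric. As $g_j$ is a convex function of the distances,

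$$g_j(\rho')\le(1-\tau)g_j(\rho)+\tau e_jr_a+\tau e_ju_a .$$

Property 1 gives $e_jr_a\le g_j(\rho)$, and (1) follows. Finally, $\rho'\to\rho$ as $\tau\to0$. ∎

**Property 5.** *If $\rho=\rho_x$, the norm is strictly convex and $d\ge2$, then in Property 4 one can take $\rho'=\rho_y$ with $y$ arbitrarily close to $x$.*

**Proof.** Fix $\varepsilon>0$ so small that displacements shorter than $\varepsilon$ keep the points distinct.

*Step 1: preliminary positions of the clients.* Let $j\notin t\cup t^0$ and $a=\sigma(j)$. We find a point $z_j$ with $\|z_j-x_j\|<\varepsilon/2$ that satisfies one of two conditions:

- **(A)** $\|z_j-x_a\|-\min_{b\in t^0}\|z_j-x_b\|<g_j(\rho)$;
- **(B)** there is a unique $b\in t^0$ nearest to $z_j$, and $x_a\in[z_j,x_b]$.

Take $z$ strictly between $x_j$ and $x_a$ with $\theta=\|z-x_j\|<\varepsilon/2$. Then $\|z-x_a\|=\rho(j,a)-\theta$, and

$$\|z-x_b\|\ge\rho(j,b)-\theta\ge\rho(j,t^0)-\theta,\qquad b\in t^0. \tag{3}$$

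If for each $b$ at least one of these inequalities is strict, then $z_j=z$ satisfies (A).

Suppose both are equalities for some $b$. By strict convexity, $z\in[x_j,x_b]$. So $x_b$ is the point at distance $\rho(j,t^0)$ on the ray from $x_j$ through $x_a$. This determines $b$, which is therefore the unique member of $t^0$ nearest to $z$. If $x_a\in[z,x_b]$, then $z_j=z$ satisfies (B).

Otherwise $x_b\in[z,x_a]$ and $b\ne a$, so that $g_j(\rho)=\rho(a,b)$. Since $d\ge2$, we can take $z_j$ off the line through $x_a$ and $x_b$, and so close to $z$ that $b$ remains nearest. Strict convexity gives $\|z_j-x_a\|<\|z_j-x_b\|+\rho(a,b)$, which is (A).

*Step 2: the facilities.* We show that for every $\delta>0$ there are $\tau\in(0,\delta)$ and points $y_i$, $i\in t\cup t^0$, with $\|y_i-x_i\|<\delta$, such that

$$\|y_b-y_{\sigma(b)}\|=\rho(b,\sigma(b))+\tau u_{\sigma(b)},\qquad b\in t^0, \tag{4}$$

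$$\|y_b-y_a\|\ge r_a+\tau u_a,\qquad b\in t^0,\ a\in t. \tag{5}$$

First translate the clusters apart by putting $y_i=x_i+\gamma x_{\sigma(i)}$, with $\gamma>0$ small. Distances inside a cluster do not change. If $b\in t^0$, $a\in t$ and $a\ne a'=\sigma(b)$, then

$$y_b-y_a=(1+\gamma)(x_b-x_a)-\gamma(x_b-x_{a'}),$$

and hence

$$\|y_b-y_a\|\ge(1+\gamma)\rho(a,b)-\gamma\rho(a',b)\ge\rho(a,b).$$

If both inequalities were equalities, the vectors $x_b-x_a$ and $x_b-x_{a'}$ would have the same length and, by strict convexity, the same direction. This would force $x_a=x_{a'}$. Thus $\|y_b-y_a\|>\rho(a,b)\ge r_a$.

Now slide each $y_b$, $b\in t^0\setminus t$, along its ray from $y_{\sigma(b)}$ until (4) holds. For $b\in t\cap t^0$, both sides of (4) are zero. If $\tau$ is small enough, the strict inequalities just proved give (5) for $a\ne\sigma(b)$. For $a=\sigma(b)$, (5) follows from (4).

Inequality (1) now holds for $j\in t^0$ by (4), and for $j\in t\setminus t^0$ by (5).

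*Step 3: final positions of the clients.* Keep the points $z_j$ fixed and take $\delta$ sufficiently small. In case (A), put $y_j=z_j$. Then (1) holds by continuity.

In case (B) with $a=b$, also put $y_j=z_j$. In case (B) with $a\ne b$, write $z_j=x_a+\kappa(x_a-x_b)$ with $\kappa\ge0$, and put $y_j=y_a+\kappa(y_a-y_b)$. In both subcases $y_a\in[y_j,y_b]$, and $b$ is still the member of $t^0$ nearest to $y_j$. By (5) and Property 1,

$$g_j(\rho_y)=-\|y_a-y_b\|\le-r_a-\tau u_a\le g_j(\rho)-\tau u_a .$$

This is (1). For small $\delta$, every point has moved by less than $\varepsilon$. ∎

## 4. Necessary and sufficient conditions

Balance vectors below are taken with respect to $t^0$.

**Theorem 1.** *Let $\rho$ be any metric on $N_n$. A solution $t^0\in P^s(\rho)$ is metrically stable if and only if*

$$\forall t\in Q^s(t^0,\rho)\quad\forall\sigma\in\Sigma(t,\rho)\quad\exists\lambda\in(0,\infty)^s\quad\forall a\in t\setminus t^0\quad\big(\lambda\cdot v_a(\sigma)=0\big). \tag{6}$$

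*If $\rho=\rho_x$ for a strictly convex norm in dimension $d\ge2$, then (6) is also necessary and sufficient for positional stability.*

In words, after a suitable positive weighting of the criteria, $t^0$ must carry half of the demand of each cluster whose facility it does not contain.

**Proof.** *Necessity.* We use Stiemke's alternative [12]: for finitely many vectors in $\mathbf R^s$, either a vector with all components positive is orthogonal to all of them, or some linear combination of them is nonpositive and nonzero.

Suppose (6) fails for $t$ and $\sigma$. Then some combination $\sum_au_av_a(\sigma)$ is nonpositive and nonzero. Since $G(\rho)=0$, Property 4 gives metrics $\rho'$ arbitrarily close to $\rho$ for which $t$ dominates $t^0$. Under the assumptions on the norm, Property 5 realizes such metrics by arbitrarily small displacements.

*Sufficiency.* Let (6) hold, let $t\in T$, and let $\rho'$ be close enough to $\rho$.

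Case 1: $t\in Q^s(t^0,\rho)$. Take $\sigma$ from Property 3 and the corresponding $\lambda$ from (6). Then $\lambda\cdot G(\rho')\ge0$, so $t$ does not dominate $t^0$ for $\rho'$.

Case 2: $t\notin Q^s(t^0,\rho)$. Since $t^0\in P^s(\rho)$, we have $f_k(t,\rho)>f_k(t^0,\rho)$ for some $k$. This inequality persists for $\rho'$.

As $T$ is finite, $t^0$ is metrically stable, and hence positionally stable when $\rho=\rho_x$. ∎

**Theorem 2.** *Let $\rho$ be any metric on $N_n$. A solution $t^0\in L^s(\rho)$ is metrically stable if and only if*

$$\forall k\in N_s\quad\forall t\in L^s_k(\rho)\quad\forall\sigma\in\Sigma(t,\rho)\quad\forall a\in t\setminus t^0\quad\big(v_{ak}(\sigma)=0\big). \tag{7}$$

*If $\rho=\rho_x$ for a strictly convex norm in dimension $d\ge2$, then (7) is also necessary and sufficient for positional stability.*

**Proof.** *Necessity.* Suppose (7) fails for $k$, $t$ and $\sigma$. Let $l\le k$ be the least index with $v_{al}(\sigma)\ne0$ for some $a$. Put $u_a=-v_{al}(\sigma)$ for $a\in t\setminus t^0$. The first $k$ components of $G(\rho)$ vanish. By (2), the first $l-1$ components of $G(\rho')$ are nonpositive and the $l$th is negative. So $t$ is lexicographically better than $t^0$ for the perturbations given by Property 4 or Property 5.

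*Sufficiency.* For $t\in T$, let $k\ge0$ be the largest index with $t\in L^s_k(\rho)$. By (7) and Property 3, the first $k$ components of $G(\rho')$ are nonnegative for all $\rho'$ close to $\rho$. If $k<s$, the next component is positive by continuity. Hence $t$ is not lexicographically better than $t^0$. As $T$ is finite, $t^0$ is stable. ∎

**Theorem 3.** *For a norm on $\mathbf R^2$, positional and metric stability coincide in all instances if and only if the norm is strictly convex. On the line they do not coincide.*

**Proof.** Sufficiency is contained in Theorems 1 and 2.

Suppose the unit circle contains a segment, and let $z$ be its midpoint. The norm agrees with a linear functional $\varphi$ on an open cone containing $z$. On the line, the same is true for a unit vector $z$. Take $x_j=jz$ for $j\in N_4$, with $s=1$ and unit demands, and let $T$ consist of all singletons. The costs are $6,4,4,6$. For every $y$ near $x$,

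$$f(\{2\},\rho_y)=\varphi(y_3+y_4-y_1-y_2)=f(\{3\},\rho_y).$$

So $t^0=\{2\}$ is positionally stable. For $t=\{3\}$ the balance is $1-3\ne0$, so $t^0$ is not metrically stable. ∎

## 5. Corollaries

In this section "stable" means metrically stable. For a strictly convex norm with $d\ge2$, it equally means positionally stable.

**Corollary 1.** *Let $s=1$. An optimum $t^0$ is stable if and only if, for every optimum $t$, every $\sigma\in\Sigma(t,\rho)$ and every $a\in t\setminus t^0$,*

$$\sum_{j\in\sigma^{-1}(a)\cap t^0}w_j=\frac12\sum_{j\in\sigma^{-1}(a)}w_j .$$

It is well known that either point of a two-point cluster can serve as its median. In the unweighted $p$-median problem, this is the only way to tie with a stable optimum.

**Corollary 2.** *Let $s=1$, let all demands equal $1$, and let all solutions have the same size. An optimum $t^0$ is stable if and only if, for all $t,\sigma,a$ as in Corollary 1, the cluster of $a$ is $\{a,b\}$ with $b\in t^0$.*

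**Proof.** Under the condition of Corollary 1, each of these $|t\setminus t^0|$ clusters contains a point of $t^0$, necessarily of $t^0\setminus t$. Since $|t^0\setminus t|=|t\setminus t^0|$, each contains exactly one, and so has two points. The converse is clear. ∎

When sites and clients are separate, displacements destroy as many Pareto optima as independent perturbations of all cost entries.

**Corollary 3.** *Suppose that every point of $\bigcup_{t\in T}t$ has zero demand, and that every other point (client) has positive demand in all criteria. Then $t^0\in P^s(\rho)$ is stable if and only if $N_j(t,\rho)\subseteq N_j(t^0,\rho)$ for all clients $j$ and all $t\in Q^s(t^0,\rho)$. This is the condition of [1, Theorem 1].*

**Proof.** Here $-v_a(\sigma)$ is the total demand of the clients assigned to $a$. So (6) says that $N_j(t,\rho)\subseteq t^0$ for all clients $j$ and all $t\in Q^s(t^0,\rho)$. This implies $\rho(j,t)\ge\rho(j,t^0)$ for each client, and equality of the costs forces equality for each. Hence $N_j(t,\rho)\subseteq N_j(t^0,\rho)$. The converse is clear. ∎

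**Corollary 4.** *For rational demands, condition (7) can be checked in polynomial time from lists of the sets $L_k^s(\rho)$ and $N_j(t,\rho)$.*

**Proof.** Reassigning a single point $j$ to or from $a$ changes $v_{ak}$ by $\pm w_{jk}$. So, for given $k$ and $t$, it is necessary and sufficient to check two things: the balances vanish for one assignment, and $N_j(t,\rho)\subseteq t^0$ whenever $w_{jk}>0$ and $|N_j(t,\rho)|\ge2$. ∎

## 6. The rectilinear plane

For a fixed norm on $\mathbf R^2$, consider the following problem.

**STABLE TIE.** We are given a configuration with rational coordinates, nonnegative integer demands with $s=1$, and $T=\{t^0,t\}$, where $t^0$ and $t$ are known to have equal cost. Is $t^0$ positionally stable?

**Theorem 4.** *STABLE TIE is solvable in polynomial time for the Euclidean norm. For the rectilinear norm $\ell_1$ it is coNP-complete, even when all coordinates and demands are integers bounded by a polynomial in $n$.*

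**Proof.** In the Euclidean case, nearest facilities are found by comparing squared distances, and Corollary 4 applies.

A rational linear map takes the plane with the maximum norm isometrically onto the rectilinear plane. We work with the maximum norm, and write $G(y)=f(t,\rho_y)-f(t^0,\rho_y)$. Stability means that $G(y)\ge0$ for all $y$ near $x$.

*Membership in coNP.* Near $x$, only the terms that attain the maxima and minima at $x$ matter. Thus, for small $u$, $G(x+u)$ is an explicit positively homogeneous expression built from linear forms in $u$ by sums, maxima and minima. If it is negative somewhere, fix the terms that attain the extrema there. This gives a feasible system of linear inequalities, which has a rational solution of polynomial size. That solution certifies instability.

The hardness proof has four steps. Its use of braced cells to couple the rows and columns of a grid is suggested by the grid bracing problem of Bolker and Crapo [13].

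*Step 1: signed graphs.* For a graph on $N_h$ with nonzero integer edge weights $J_{ij}$, put

$$\Phi(\eta)=\sum_{\text{edges }ij}J_{ij}|\eta_i-\eta_j|,\qquad\eta\in\mathbf R^h .$$

This is the integral over $\theta$ of the weight of the cut defined by $\{i:\eta_i>\theta\}$. So $\Phi$ takes a negative value exactly when some cut has negative weight. In that case, by homogeneity and invariance under shifts, it takes negative values arbitrarily near $(16,\dots,16)$.

Detecting a negative cut is NP-hard with polynomially bounded weights. We include the short reduction. It is NP-complete to decide whether a simple graph $(V,E)$ has a cut with at least $K\le|E|$ edges [14]. Give its edges weight $-1$. Add vertices $\alpha$ and $\beta$, join each to all of $V$ by edges of weight $|V|$, and put $J_{\alpha\beta}=K-1-|V|^2$. A cut that does not separate $\alpha$ from $\beta$ has nonnegative weight. A cut that separates them and contains $m$ edges of $E$ has weight $K-1-m$, which is negative exactly when $m\ge K$.

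Given a signed graph, introduce a *row* for each vertex, and the following objects for each edge $ij$. All braces and forks of this edge have *strength* $|J_{ij}|$.

- If $J_{ij}>0$: one *column*, joined by a *brace* to row $i$ and by another brace to row $j$.
- If $J_{ij}<0$: two consecutive columns joined by a *fork*, the first braced to row $i$ and the second to row $j$.

Let $q$ be the number of columns and $C$ the total strength of all braces and forks. Put $M=2C$ and $Z=32(\max\{q,h\}+1)$.

*Step 2: the points.* Points of $t^0$ are called black, points of $t$ white, and all others grey. No point has two colours. Demands are zero unless stated.

Column $m$ is the strip between the vertical lines with abscissae $32m$ and $32m+16$. Row $i$ is the strip between the horizontal lines with ordinates $32i$ and $32i+16$. These lines are the *rails*. Let $\ell$ denote the ordinate along a column, and the abscissa minus $4$ along a row.

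- **Rails.** On each rail, put white points at $\ell=0,4,8,\dots,Z$. Put black points at $\ell=-11$, at $\ell=1$, and at $\ell=8k\pm1$ for $1\le k\le Z/8$. The colours alternate. Two consecutive black points and the white point between them form a *link*, whose half-length $r$ is $1$, $3$ or $6$. Two rails cross at a common white point, which is the midpoint of a vertical link with $r=1$ and of a horizontal link with $r=3$.
- **Links.** For every link except the horizontal links at crossings, put two grey points of demand $2M$ on its perpendicular bisector, at distance $r+0.2$ on either side.
- **Crossings.** At each crossing $O$, put four grey points of demand $M$ at $O+(\pm1.8,\pm1.8)$.
- **Ends.** On the midline of each strip, put a white point at $\ell=-12$. Give each of the strip's two black points at $\ell=-11$ a demand equal to the total strength of the braces and forks on that strip.
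- **Braces.** For a brace of strength $c$, put a white point of demand $4c$ at the centre of the square where its column and row meet.
- **Forks.** For a fork of strength $c$, put on the midline of each of its columns a white point of demand $4c$ at height $Z+8$ and a black point at height $Z+16$. Put a grey point of demand $4c$ halfway between the two midlines, at height $Z+33$.

The coordinates give the following complete list of nearest facilities.

| Point | Nearest white points | Nearest black points |
|---|---|---|
| grey, at a link | that of the link, at distance $r+0.2$ | the two of the link, at $r+0.2$ |
| grey, at a crossing $O$ | $O$, at $1.8$ | the two rail neighbours of $O$ bounding its quadrant, at $1.8$ |
| black, at an end | the white end point of its strip, at $8$ | itself |
| white, in a brace | itself | those on the four sides of its square, at $8$ |
| white, in a fork | itself | the one above it and the top one on each rail of its column, at $8$ |
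| grey, in a fork | the two of the fork, at $25$ | the two of the fork, at $17$ |

Each positive distance in the table is attained in only one coordinate, except the distance from a crossing to its four grey points. Small displacements create no new nearest facilities and no new attaining coordinates.

*Step 3: a lower bound for $G$.* Displace the points slightly, and write $P_1,P_2$ for the new coordinates of a point $P$. Its *excess* is its distance to the white set minus its distance to the black set. Then $G$ is the sum of the excesses weighted by the demands.

The *defect* of a link is the absolute difference between the coordinates of its two black points in the direction across the rail. Let $\Delta$ be the sum of all defects. The *width* of a strip is the difference between the transversal coordinates of its two black end points. We write $\eta_i$ for row widths and $\xi,\xi'$ for column widths. Any two black points on opposite rails of a strip differ transversally by at most its width plus $\Delta$.

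*Links.* For a vertical link with black points $B,B'$ and white point $W$, the two grey excesses are

$$\max\{B_1,B'_1\}-W_1\qquad\text{and}\qquad W_1-\min\{B_1,B'_1\}.$$

Their sum is the defect. Horizontal links behave in the same way.

*Crossings.* Let $U,D,R,L$ be the upper, lower, right and left black neighbours of $O$. The upper right grey point $P$ has excess

$$\max\{P_1-O_1,P_2-O_2\}-\min\{P_1-U_1,P_2-R_2\}\ \ge\ \max\{U_1-O_1,\ R_2-O_2\}.$$

Likewise, the lower left, upper left and lower right excesses are at least

$$\max\{O_1-D_1,\ O_2-L_2\},\quad\max\{O_1-U_1,\ L_2-O_2\},\quad\max\{D_1-O_1,\ O_2-R_2\}.$$

Take the second entries in the first two of these four bounds and the first entries in the last two. Then make the opposite choice. The sum of the four excesses is therefore at least

$$|(R_2-L_2)-(U_1-D_1)|\ge|R_2-L_2|-|U_1-D_1| .$$

The vertical link at $O$ contributes $2M|U_1-D_1|$. Hence the grey points at all links and crossings together contribute at least $M\Delta$.

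*Braces.* The white point of a brace is within $(\xi+\Delta)/2$ of the black set, by averaging its distances to a black point on each vertical side of its square. It is likewise within $(\eta_i+\Delta)/2$. Its contribution is at least

$$-2c\min\{\xi,\eta_i\}-2c\Delta=c|\xi-\eta_i|-c(\xi+\eta_i)-2c\Delta. \tag{8}$$

*Forks.* Let $W,W'$ be the white points of a fork, and $B,B'$ the black points above them. Let $p,p'$ be the distances from $W,W'$ to the black set. Then $p\le\min\{(\xi+\Delta)/2,\ B_2-W_2\}$, and similarly for $p'$. The grey point has excess

$$\max\{B_2,B_2'\}-\max\{W_2,W_2'\}\ge\min\{B_2-W_2,\ B_2'-W_2'\}\ge\min\{p,p'\}.$$

So the fork contributes at least $4c(\min\{p,p'\}-p-p')=-4c\max\{p,p'\}$, which is at least

$$-2c\max\{\xi,\xi'\}-2c\Delta=-c|\xi-\xi'|-c(\xi+\xi')-2c\Delta. \tag{9}$$

*Ends.* The excesses of the two black end points of a strip add up to its width. By the choice of their demands, their contributions cancel all terms $-c(\xi+\eta_i)$ and $-c(\xi+\xi')$ in (8) and (9).

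The terms in $\Delta$ cancel because $M=2C$. Grouping the remaining terms by edges, we obtain

$$\begin{aligned}G\ \ge\ &\sum_{J_{ij}>0}J_{ij}\big(|\xi_{ij}-\eta_i|+|\xi_{ij}-\eta_j|\big)\\&+\sum_{J_{ij}<0}|J_{ij}|\big(|\xi_{ij}-\eta_i|+|\xi'_{ij}-\eta_j|-|\xi_{ij}-\xi'_{ij}|\big)\ \ge\ \Phi(\eta).\end{aligned} \tag{10}$$

The last step is the triangle inequality.

*Step 4: the bound is attained.* Let $\eta$ be near $(16,\dots,16)$, and prescribe the widths $\xi_{ij}=\eta_i$ and $\xi'_{ij}=\eta_j$. Shift the black and white points of one rail of each strip transversally, by a common amount, to produce the prescribed width. A crossing receives the shifts of both its rails and carries its four grey points with it. Move each white brace point to the centre of its rectangle. Move each white fork point to the midline of its column, half the column's width below the level of its black point. Leave all other points fixed.

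Then $\Delta=0$ and every estimate in Step 3 is an equality, so $G=\Phi(\eta)$. The displacement tends to zero as $\eta\to(16,\dots,16)$. In particular $G(x)=0$, and we have a valid instance of STABLE TIE.

By (10) and Step 4, $t^0$ is stable exactly when the signed graph has no negative cut. The number of points, their coordinates and their demands are polynomially bounded. Multiplying by a constant makes the rectilinear coordinates integers. ∎

## 7. Examples

All examples are in the Euclidean plane. The first has a stable optimum that is unstable in the model of [1].

**Example 1.** Let $x_j=(j,0)$ for $j\in N_3$, let $s=1$ and $(w_1,w_2,w_3)=(1,1,2)$, and let $T$ consist of all pairs. The optima are $\{1,3\}$ and $\{2,3\}$, with cost $1$.

For $t^0=\{1,3\}$, the competing facility $2$ has cluster $\{1,2\}$ and balance $0$. So $\{1,3\}$ is positionally stable. For $t^0=\{2,3\}$, the competitor $\{1,3\}$ may assign point $2$ to facility $3$, which leaves facility $1$ with balance $-1$. So $\{2,3\}$ is unstable. Under independent perturbations of the costs neither is stable, since their sets $N_1(\cdot,\rho_x)$ are $\{1\}$ and $\{2\}$.

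The next example separates the two optimality principles.

**Example 2.** Take the points $(0,0),(1,0),(0,3),(1,3)$ with demand vectors $(2,1),(1,2),(1,2),(2,1)$. Let $T=\{t^0,t\}$, where $t^0=\{1,3\}$ and $t=\{2,4\}$. Both cost vectors equal $(3,3)$. The assignment for $t$ is unique, with $v_2=(1,-1)$ and $v_4=(-1,1)$. Condition (6) holds with $\lambda=(1,1)$, while (7) fails. So $t^0$ is stable as a Pareto optimum and unstable as a lexicographic optimum.

The last example shows that $\lambda$ in (6) must be allowed to depend on the assignment.

**Example 3.** Let $x_j=(j,0)$ for $j\in N_5$, with demand vectors $(3,0),(0,3),(1,1),(4,0),(0,2)$. Let $T=\{t^0,t\}$, where $t^0=\{1,3,5\}$ and $t=\{2,4\}$. Both cost vectors equal $(4,3)$.

If $\sigma(3)=4$, then $v_2=-v_4=(3,-3)$, and $\lambda=(1,1)$ works. If $\sigma(3)=2$, then $v_2=-v_4=(4,-2)$, and $\lambda=(1,2)$ works. Hence $t^0$ is a stable Pareto optimum, although no single $\lambda$ serves both assignments.

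## 8. Conclusions

For median problems on distinct points with a common metric and fixed demands, stability under perturbations of the metric is decided by the balance of demand in the clusters of tied solutions. In a strictly convex normed space of dimension at least two, the same balances decide stability under displacements. In the rectilinear plane, no polynomial test for stability under displacements exists unless P = NP, even for two feasible solutions.

Two questions remain open here: which norms in dimension at least three make the two kinds of stability coincide, and whether the hardness in Theorem 4 extends to every polygonal norm.

## References

[1] Emelichev, V., Karelkina, O. and Nikulin, Y. (2010) *Stability analysis of a multicriteria combinatorial median location problem.* TUCS Technical Report No. 966.

[2] Emelichev, V. and Karelkina, O. (2012) Postoptimal analysis of the multicriteria combinatorial median location problem. *Optimization*, **61** (9), pp. 1151–1167.

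[3] Emelichev, V., Girlich, E. and Karelkina, O. (2009) Postoptimal analysis of multicriteria combinatorial center location problem. *Buletinul Academiei de Ştiinţe a Republicii Moldova. Matematica*, No. 3, pp. 13–29.

[4] Emelichev, V. A., Karelkina, O. V. and Kuzmin, K. G. (2012) Qualitative stability analysis of multicriteria combinatorial minimin problems. *Control and Cybernetics*, **41** (1).

[5] Labbé, M., Thisse, J.-F. and Wendell, R. E. (1991) Sensitivity analysis in minisum facility location problems. *Operations Research*, **39** (6), pp. 961–969.

[6] Monma, C. and Suri, S. (1992) Transitions in geometric minimum spanning trees. *Discrete and Computational Geometry*, **8**, pp. 265–293.

[7] Awasthi, P., Blum, A. and Sheffet, O. (2010) Center-based clustering under perturbation stability. arXiv:1009.3594.

[8] Makarychev, K. and Makarychev, Y. (2016) Metric perturbation resilience. arXiv:1607.06442.

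[9] Hai, N. H., Long, V. S. T., Nam, N. M. and Yen, N. D. (2026) Stability analysis of generalized multi-source Weber problems. arXiv:2609.16703.

[10] Witzgall, C. (1964) *Optimal location of a central facility: mathematical models and concepts.* National Bureau of Standards Report 8388.

[11] Tian, L. and So, A. M.-C. (2025) Testing approximate stationarity concepts for piecewise affine functions. arXiv:2501.03224.

[12] Stiemke, E. (1915) Über positive Lösungen homogener linearer Gleichungen. *Mathematische Annalen*, **76**, pp. 340–342.

[13] Bolker, E. D. and Crapo, H. (1979) Bracing rectangular frameworks. I. *SIAM Journal on Applied Mathematics*, **36** (3), pp. 473–490.

[14] Garey, M. R., Johnson, D. S. and Stockmeyer, L. (1976) Some simplified NP-complete graph problems. *Theoretical Computer Science*, **1** (3), pp. 237–267.
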